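# On the Hardness of Computing and Lifting Hilbert Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, unless P = NP, no algorithm computes the Hilbert basis of a cone $\{z : Az=0,\ z\ge 0\}$ in time polynomial in the combined size of input and output, even if the extreme rays are given. We then show that a single step of the project-and-lift method is already hard. Unless FPT = W[1], a known Hilbert basis cannot be updated in such time when the cone is cut by one halfspace. This remains true if we allow an extra factor that depends only on the dimension, or only on the number of equations. Finally, we give applications to variable selection, normal polytopes and total dual integrality.

## 1 Introduction

The known methods for computing Hilbert bases pass through sets of vectors that can be far larger than the answer. Much of the work on these methods aims at keeping such sets small. In this paper we ask how far that aim can be achieved by any algorithm.

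**Definition 1.1** *Let $\Lambda\subseteq\mathbb Z^n$ be a lattice. A non-zero element of the monoid $\Lambda\cap\mathbb R^n_+$ is irreducible if it is not the sum of two non-zero elements. The irreducible elements form the Hilbert basis $H(\Lambda)$. Those that lie on extreme rays of the cone spanned by the monoid form the set $R(\Lambda)$. An algorithm runs in polynomial total time if its running time is bounded by a polynomial in the combined size $L$ of its input and its output.*

We write $\ker_{\mathbb Z}(A)$ for the lattice of integer solutions of $Az=0$, and $\pi_j$ for the projection onto the first $j$ coordinates. Hemmecke's project-and-lift algorithm [6] computes $H_j^+:=H(\pi_j(\Lambda))$ for $j=1,\ldots,n$. Each step also produces a set $H_j^-$, the Hilbert basis of the half in which the new coordinate is non-positive. The two sets together are cheap, because only lifted generators and sums of two output vectors have to be inspected. However, only $H_j^+$ is needed afterwards. Pottier's method [14] and the dual algorithm of Normaliz [3] also add one constraint at a time and compute both halves.

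So there are two sources of overhead, the intermediate sets $H_j^+$ and the unwanted halves $H_j^-$. This leads to the following problem.

**Problem 1.2** *Given $A\in\mathbb Z^{d\times n}$, compute $H(\ker_{\mathbb Z}(A))$ in polynomial total time. Failing that, carry out the single step $H_{n-1}^+\to H_n^+$ in polynomial total time, possibly up to a factor that depends only on $d$ or only on the rank $s$ of the lattice.*

We show that, under standard assumptions, no part of Problem 1.2 has a solution.

Several related results are known. Testing one vector for irreducibility is coNP-complete [16, 7], even in the strong sense [5], and counting the Hilbert basis is #P-hard [8]. Neither result excludes polynomial total time. Pap [13] showed that it is coNP-complete to decide whether given vectors generate all lattice points of the cone they span. This does not cover Problem 1.2, since an inequality description of such a cone may be exponentially long. The hardness of listing the vertices of an unbounded polyhedron [9] does not cover it either, since the rays are not counted as output there. For fixed $s$, polynomial total time is possible (see [1] and the end of Section 4).

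The closest earlier work is by Durand, Hermann and Juban [5]. Following Henk and Weismantel [7], they considered the problem of deciding whether a given list is the whole Hilbert basis of a given system. The abstract of their conference paper announces that this is coNP-complete. The abstract of the journal version no longer does, and we know of no other proof. (Our comparison rests on the two abstracts.) Part 1 of Theorem 2.6 proves that statement. To our knowledge, Theorem 2.4, parts 3 and 4 of Theorem 2.6, and the results of Sections 3 and 4 have not been stated before.

In Section 2 we construct cones with few facets and few extreme rays whose remaining Hilbert basis elements correspond bijectively to the satisfying assignments of a given formula. In Section 3 we show how to control which irreducible elements are created when a cone is cut by one halfspace. In Section 4 we use this to prove that one lifting step is W[1]-hard, both in the rank and in the number of equations (Theorem 4.3). Section 5 contains applications and Section 6 some open questions.

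Both constructions use an idea from the theory of very ample polytopes: a short lattice segment may fail to bridge the gap between two decompositions of a point. See Beck, Delgado, Gubeladze and Michałek [2], who build on examples of Bruns and Gubeladze, and Lasoń and Michałek [10]. In particular, the offset $q+2$ in Section 2 is the one used in [10, Corollary 14] to produce a single gap in degree $q$.

## 2 Hilbert Bases that Encode Exact Covers

Throughout, $|x|$ denotes the sum of the entries of $x$, so it is a linear form. We write $\mathbf 1$ for the all-ones vector and $e_i$ for a unit vector.

We will often use the following fact. If $I_1,\ldots,I_c$ are non-empty intervals with integer endpoints, then every integer in $I_1+\cdots+I_c$ is a sum of integers, one from each interval. We call this *splitting* the integer.

Our lattices arise as images of integer matrices. The next lemma turns them into kernels.

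**Lemma 2.1** *Let $\Phi\in\mathbb Z^{n\times a}$ and $\Gamma\in\mathbb Z^{a\times n}$ satisfy $\Phi\Gamma\Phi=\Phi$. Let $A$ consist of a maximal set of linearly independent rows of $I_n-\Phi\Gamma$. Then $\Phi(\mathbb Z^a)=\ker_{\mathbb Z}(A)$.*

**Proof.** We have $Az=0$ if and only if $z=\Phi\Gamma z$. This holds for all $z\in\Phi(\mathbb Z^a)$. Conversely, for integral $z$ it exhibits $z$ as an element of $\Phi(\mathbb Z^a)$. □

Let $q\ge2$, $m=3q$ and $\beta=q+2$. Let $M\in\{0,1\}^{m\times p}$ have exactly three ones in each column. An *exact cover* is a vector $x\in\mathbb Z^p_+$ with $Mx=\mathbf 1$. It satisfies $|x|=q$.

For $(x,u,v)\in\mathbb R^p\times\mathbb R^m\times\mathbb R$ let $\Phi(x,u,v)$ be the vector with the $n=p+m^2+m$ components

$$
\begin{array}{ll}
x_i, & i=1,\ldots,p,\\
(Mx)_j-u_j+u_l, & j,l=1,\ldots,m,\ j\ne l,\\
\beta\big((Mx)_j-u_j\big)+v, & j=1,\ldots,m,\\
|x|-v+\beta u_j, & j=1,\ldots,m.
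\end{array}
$$

Put $\Lambda_M:=\Phi(\mathbb Z^{p+m+1})$, and call $|x|$ the *degree* of $\Phi(x,u,v)$.

The vector $\delta=(0,\mathbf 1,\beta)$ lies in the kernel of $\Phi$. By subtracting $u_1\delta$ we can achieve $u_1=0$. Then $x$, $u$ and $v$ are integer linear functions of the components of $\Phi(x,u,v)$: use the first family, and the second and fourth families with $j=1$.

Hence $\delta$ spans the kernel, and two integer vectors have the same image exactly when they differ by an integer multiple of $\delta$. The lattice $\Lambda_M$ has rank $p+m$. By Lemma 2.1 we can compute in polynomial time a matrix $A$ with polynomially bounded entries such that $\Lambda_M=\ker_{\mathbb Z}(A)$.

Define

$$E:=\{\Phi(e_i,u,v):\ 1\le i\le p,\ u\in\mathbb Z^m,\ 0\le u\le Me_i,\ v\in\{0,1\}\},$$

and consider the following system in one unknown $\theta$:

$$0\le u_j+\theta\le (Mx)_j\quad(j=1,\ldots,m),\qquad 0\le v+\beta\theta\le|x|. \tag{1}$$

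**Lemma 2.2** *Let $(x,u,v)$ be integral with $x\ge0$, and let $z=\Phi(x,u,v)$.*

1. *We have $z\ge0$ if and only if (1) has a real solution.*
2. *The vector $z$ is a sum of elements of $E$ if and only if (1) has an integer solution.*

**Proof.** The lower bounds on $\theta$ are the numbers $-u_l$ and $-v/\beta$. The upper bounds are the numbers $(Mx)_j-u_j$ and $(|x|-v)/\beta$. A real solution exists if and only if no lower bound exceeds an upper bound. Among these conditions, $(Mx)_j\ge0$ and $|x|\ge0$ follow from $x\ge0$. The others say that the last three families of components of $z$ are non-negative. This proves part 1.

If $\theta$ is an integer solution, we add $\theta\delta$ and may assume $0\le u\le Mx$ and $0\le v\le|x|$. Write $x$ as a sum of unit vectors, and split $v$ and each $u_j$ accordingly. This writes $z$ as a sum of elements of $E$.

Conversely, such a sum gives an integral preimage of $z$ that satisfies (1) with $\theta=0$. This preimage equals $(x,u,v)+\theta'\delta$ for an integer $\theta'$, and $\theta'$ solves (1). □

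**Lemma 2.3** *The elements of $\Lambda_M\cap\mathbb R^n_+$ that are not sums of elements of $E$ are precisely the vectors $\Phi(x,0,-1)$, where $x$ is an exact cover.*

**Proof.** Let $z=\Phi(x,u,v)$ be such an element, with $(x,u,v)$ integral. The solution set of (1) is $I\cap J$, where the interval $I$ defined by the first $m$ conditions has integer endpoints and

$$J=[-v/\beta,\ (|x|-v)/\beta].$$

By Lemma 2.2, $I\cap J$ is non-empty and contains no integer. After adding an integer multiple of $\delta$ to $(x,u,v)$ we may assume that it lies in the open interval $(0,1)$. Then $I\supseteq[0,1]$. Therefore $J$ contains neither $0$ nor $1$, and so $J\subseteq(0,1)$. These two inclusions read

$$0\le u_j\le(Mx)_j-1\quad(j=1,\ldots,m),\qquad v\le-1,\qquad |x|-v\le q+1.$$

The last two inequalities give $|x|\le q$. The first ones give $3|x|=|Mx|\ge m=3q$. Thus equality holds throughout, that is, $Mx=\mathbf 1$, $u=0$ and $v=-1$.

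Conversely, for these values we have $I=[0,1]$ and $J=[1/\beta,(\beta-1)/\beta]$. So (1) has a real solution but no integer solution. □

**Theorem 2.4** *We have $R(\Lambda_M)=E$, this set has $16p$ elements, and*

$$H(\Lambda_M)=E\ \cup\ \{\Phi(x,0,-1): x\text{ is an exact cover}\}.$$

**Proof.** By Lemma 2.3 the right-hand side generates the monoid. In particular, every non-zero element has positive degree. The elements of $E$ have degree one and are therefore irreducible.

Suppose that $\Phi(x,0,-1)$, for an exact cover $x$, were the sum of two non-zero elements. Both would have degree less than $q$, so both would be sums of elements of $E$. This contradicts Lemma 2.3.

The vector $2\Phi(x,0,-1)$ has degree $2q$ and is thus a sum of elements of $E$. Hence $E$ spans the cone. For fixed $i$, the 16 vectors $(e_i,u,v)$ in the definition of $E$ are the vertices of a 4-cube. Since $m>3$, the direction $\delta$ is not parallel to this cube, so $\Phi$ is injective on it. A representation of $\Phi(e_i,u,v)$ as a non-negative combination of $E$ can involve only the same $i$, with coefficients that sum to one. It is therefore trivial, and $R(\Lambda_M)=E$. □

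The following reduction is standard. We include it because we need both its linear size and the bijection.

**Lemma 2.5** *From a 3-CNF formula with $a$ variables and clauses in total, one can compute in polynomial time a matrix $M$ as above with $p+m=O(a)$, whose exact covers correspond bijectively to the satisfying assignments.*

**Proof.** Take one element for each variable $X$, each clause $C$, and each occurrence $(X,C)$. For each $X$ take two sets: $\{X\}$, standing for "false", and $X$ together with all its occurrences, standing for "true". For each $C$ and each satisfying assignment of its variables, take the set that consists of $C$ and those $(X,C)$ for which $X$ is false. The partitions of the ground set into these sets correspond to the satisfying assignments.

Now replace every element by three copies. For each resulting set $\{t_1,\ldots,t_h\}$ introduce new elements $\alpha_i,\alpha_i',f_i$, with indices modulo $h$. Replace the set by the triples $\{\alpha_i,\alpha'_i,t_i\}$, the triples $\{\alpha_i',\alpha_{i+1},f_i\}$, and $h/3$ triples that partition the $f_i$.

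A cycle of length $2h$ has two perfect matchings, so the new elements can be covered in exactly two ways. One way covers all the $t_i$ and the other covers none. Let $M$ be the incidence matrix of the triples. □

**Theorem 2.6** *Let $\Lambda=\ker_{\mathbb Z}(A)$ have rank $s$. The following statements hold even if all numbers are written in unary and $R(\Lambda)$ is part of the input.*

1. *It is coNP-complete to decide whether a given set $G$ equals $H(\Lambda)$.*
2. *Unless P = NP, no algorithm computes $H(\Lambda)$ in polynomial total time.*
3. *Under the Exponential Time Hypothesis, no algorithm computes $H(\Lambda)$ in time $2^{o(s)}L^{O(1)}$.*
4. *Unless NP = RP, no algorithm computes $H(\Lambda)$ in polynomial time under the promise that $H(\Lambda)\setminus R(\Lambda)$ has at most one element.*

**Proof.** By Theorem 2.4 and Lemma 2.5, a formula is unsatisfiable if and only if $H(\Lambda_M)=E$. This proves the hardness in part 1.

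For membership in coNP, first check that $G$ consists of non-zero elements of the monoid. Then $G\neq H(\Lambda)$ holds if and only if some $g\in G$ is reducible, or some non-zero element $z$ of the monoid satisfies $z\not\ge g$ for all $g\in G$. In the first case a summand is a certificate. In the second case we can take $z\in H(\Lambda)$. Such a vector has polynomial binary size, as it lies in a parallelepiped spanned by at most $s$ elements of $R(\Lambda)$, see [15, Section 16.4].

For parts 2 and 3, run the supposed algorithm on $\Lambda_M$ for the time that it may take if the output is $E$. The formula is unsatisfiable exactly if the algorithm stops within this time and returns $E$. This decides 3-SAT in polynomial time, or in time $2^{o(a)}$, respectively. The latter contradicts the Exponential Time Hypothesis [11].

An algorithm as in part 4 would distinguish in polynomial time between unsatisfiable and uniquely satisfiable 3-CNF formulas. This implies NP = RP by [17]. □

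Note that we may also require the entries of $A$ to be $0$ or $\pm1$. It suffices to add copies of the variables, tied together by equations, and to replace each multiple of a variable by a sum of copies. This does not change the monoid up to isomorphism.

## 3 Cutting a Cone with One Halfspace

Theorem 2.6 leaves open the possibility that only the intermediate sets $H_j^+$ are to blame. We now turn to a single step.

Suppose that the new coordinate takes the value $-k$ on one generator $w$ and the value $1$ on many others. Adding any $k$ of the latter to $w$ gives a candidate for the new Hilbert basis. To keep the output small, we must make nearly all these candidates reducible. We do this by providing several ways of breaking $w$ into $k$ pieces, one way for each row of an array.

Fix $k\ge2$ and $r\ge1$. We work with pairs $(b,y)$, where $b\in\mathbb Z^D$ and $y$ is an $r\times k$ integer array. Let $\mathbf 1_j$ be the array with ones in row $j$ and zeros elsewhere. Let $\deg:\mathbb Z^D\to\mathbb Z$ be a linear form.

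**Definition 3.1** *Let $Ub\ge Vy$ be a system of homogeneous linear inequalities with integer coefficients, and put*

$$Y:=\{(b,y)\in\mathbb Z^D\times\mathbb Z_+^{r\times k}: Ub\ge Vy\},\qquad Y_1:=\{(b,y)\in Y:\deg b=1\}.$$

*The system is admissible if the following conditions hold.*

- *The entries of $V$ are non-negative, and $U$ has an integral left inverse.*
- *One of the inequalities is $\deg b\ge|y|$.*
- *Every element of $Y$ is a (possibly empty) sum of elements of $Y_1$.*

*A vector $b$ is blocked if $\deg b=k$ and $(b,0)\in Y$, but $(b,\mathbf 1_j)\notin Y$ for all $j=1,\ldots,r$.*

Fix an admissible system. For each map $\varphi:\{1,\ldots,r\}\to\{1,\ldots,k\}$ put

$$\lambda_\varphi(y):=\sum_{j}y_{j,\varphi(j)},\qquad y^\varphi:=y-\sum_jy_{j,\varphi(j)}\mathbf 1_j .$$

We define a linear map $\Psi$ into $\mathbb Z^n$. Its first $n-1$ components are the distinct linear forms among

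$$\lambda_\varphi(y)\quad\text{and the entries of}\quad Ub-Vy^\varphi,\qquad\text{for all }\varphi.$$

Its last component is $\deg b-|y|$. Let $\Lambda:=\Psi(\mathbb Z^D\times\mathbb Z^{r\times k})$.

Adding $\mathbf 1_j-\mathbf 1_{j'}$ to $y$ does not change $\Psi(b,y)$. By such moves we can achieve $y_{j,1}=0$ for all $j\ge2$. Then $(b,y)$ is an integer linear function of the first $n-1$ components. Indeed, the $\lambda_\varphi$ give $y_{1,1}$ and all differences within a row, hence $y$. The other components then give $Ub$, and hence $b$.

It follows that two pairs have the same image exactly when they differ by an integer combination of the vectors $(0,\mathbf 1_j-\mathbf 1_{j'})$. It also follows that $\pi_{n-1}$ is injective on $\Lambda$, and that $\Lambda$ is an integral kernel by Lemma 2.1. We call $\deg b$ the degree of $\Psi(b,y)$, and we put

$$F:=\Psi(Y_1),\qquad w:=\Psi(0,\mathbf 1_1)=\cdots=\Psi(0,\mathbf 1_r).$$

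**Lemma 3.2** *We have $H_{n-1}^+=\pi_{n-1}(F\cup\{w\})$.*

**Proof.** As $\pi_{n-1}$ is injective on $\Lambda$, we may work in the monoid $K=\{z\in\Lambda:\pi_{n-1}(z)\ge0\}$.

Given $(b,y)$, let $\varphi_0$ select a smallest entry in each row of $y$. Put $y^0=y^{\varphi_0}$ and $\lambda=\lambda_{\varphi_0}(y)$. Then $y^0\ge0$, and for every $\varphi$ we have $y^\varphi\le y^0$ and $\lambda_\varphi(y)\ge\lambda$. Since $V\ge0$, this shows that

$$\Psi(b,y)\in K\iff \lambda\ge0\ \text{ and }\ (b,y^0)\in Y.$$

If $(b,y)\in Y_1$, then $|y|\le1<k$, so $\lambda=0$ and $y^0=y$. Thus $F\subseteq K$, and clearly $w\in K$. Since $\Psi(b,y)=\Psi(b,y^0)+\lambda w$, the set $F\cup\{w\}$ generates $K$.

It remains to show that no generator is superfluous. The elements of $F$ have degree one, and $w\ne0$ has degree zero. So $w$ is irreducible, and a decomposition of an element of $F$ would have to contain $w$. But all components $\lambda_\varphi$ of $w$ equal $1$, whereas each element of $F$ has a component $\lambda_\varphi$ equal to $0$. □

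**Lemma 3.3** *We have $H_n^+=H(\Lambda)=F\cup\{\Psi(b,0)+w: b\text{ is blocked}\}$.*

**Proof.** For $(b,y)\in Y_1$, the last component of $\Psi(b,y)$ is $1$ if $y=0$, and $0$ otherwise. The last component of $w$ is $-k$.

Let $z\in\Lambda\cap\mathbb R^n_+$. By Lemma 3.2, $z$ is a sum of elements of $F$ and of some number $\lambda$ of copies of $w$. As $z_n\ge0$, at least $k\lambda$ of the summands from $F$ have $y=0$. We combine $k$ of them with each copy of $w$. This shows that $\Lambda\cap\mathbb R^n_+$ is generated by $F$ and the vectors

$$z_b:=\Psi(b,0)+w,\qquad\text{where } (b,0)\in Y\text{ and }\deg b=k,$$

all of which are non-negative. Consequently, every non-zero element has positive degree, every element of degree less than $k$ is a sum of elements of $F$, and the elements of $F$ are irreducible.

We have $z_b=\Psi(b,\mathbf 1_j)$ for every $j$. If $b$ is not blocked, then $(b,\mathbf 1_j)\in Y$ for some $j$, and $z_b$ is a sum of $k$ elements of $F$.

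Conversely, suppose that $z_b$ is reducible. Its two summands have degree less than $k$, so $z_b$ is a sum of elements of $F$. Hence $z_b=\Psi(b',y')$ for some $(b',y')\in Y$. Comparing with $(b,\mathbf 1_1)$, we obtain $b'=b$ and $y'=\sum_j\theta_j\mathbf 1_j$ with integers $\theta_j$ that sum to $1$. As $y'\ge0$, we have $y'=\mathbf 1_j$ for some $j$. So $b$ is not blocked. □

## 4 Hardness of a Single Lifting Step

We now construct admissible systems for which $Y_1$ is small, while it is hard to decide whether a blocked vector exists.

An instance of GRID TILING WITH $\le$ consists of integers $\kappa,N\ge2$ and a non-empty set $S_g\subseteq\{1,\ldots,N\}^2$ for each cell $g$ of a $\kappa\times\kappa$ grid. A solution is a choice of $\tau_g\in S_g$ for all $g$ such that, wherever both cells exist,

$$\tau^{(1)}_{(i,j)}\le\tau^{(1)}_{(i+1,j)}\qquad\text{and}\qquad\tau^{(2)}_{(i,j)}\le\tau^{(2)}_{(i,j+1)}.$$

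This problem is W[1]-hard. That is, unless FPT = W[1], it cannot be decided in time $f(\kappa)N^{O(1)}$ for any computable function $f$ [4, Section 14.4].

We write $e=(g,g',l)$ for the constraint $\tau_g^{(l)}\le\tau_{g'}^{(l)}$. Each cell occurs in at most four constraints.

Let $\nu=N^2$, and list $S_g$, with repetitions if necessary, as $\tau_g(1),\ldots,\tau_g(\nu)$. For $i=1,\ldots,\nu$ put

$$\psi_{g,0}(i):=Ni^2,\qquad \psi_{g,l}(i):=Ni^2+\tau_g^{(l)}(i)\quad(l=1,2).$$

These sequences are convex, as their second differences are at least $2$. Their values lie between $0$ and $T-1$, where $T:=N\nu^2+N+1$. In this section we put $\beta:=2T+2$.

To represent the choice of an index $i$ we use a graded monoid $X$ whose elements of degree one are $\varepsilon_1,\ldots,\varepsilon_\nu$. Each convex sequence $\psi$ is extended to a function $\hat\psi$ on $X$. We need two versions.

**(I)** To obtain few equations, let $X=\mathbb Z_+^\nu$ with degree $|x|$. Let $\varepsilon_i=e_i$ and $\hat\psi(x)=\sum_i x_i\psi(i)$.

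**(II)** To obtain small rank, let $X=\{(c,\xi)\in\mathbb Z^2: c\le\xi\le\nu c\}$ with degree $c$. Let $\varepsilon_i=(1,i)$ and

$$\hat\psi(c,\xi)=\max_{1\le i<\nu}\Big(c\,\psi(i)+(\xi-ic)\big(\psi(i+1)-\psi(i)\big)\Big).$$

In both versions $\hat\psi(\varepsilon_i)=\psi(i)$, and every $x\in X$ of degree $c$ has a decomposition

$$x=\varepsilon_{i_1}+\cdots+\varepsilon_{i_c}\quad\text{with}\quad\hat\psi(x)=\psi(i_1)+\cdots+\psi(i_c)\ \text{ for all convex }\psi. \tag{2}$$

This is clear for (I). For (II), choose $1\le i<\nu$ with $ic\le\xi\le(i+1)c$, and use only $\varepsilon_i$ and $\varepsilon_{i+1}$. By convexity, each linear form in the maximum is at most $\psi(i')$ at every $\varepsilon_{i'}$, and the $i$th form attains this value for $i'=i$ and $i'=i+1$.

Call the cells and the constraints *types*, and let $k$ be the number of types. The vector $b$ has the following components.

- For each cell $g$ it has a vector $x_g$ and integers $\eta_{g,0},\eta_{g,1},\eta_{g,2}$. We write $c_g$ for the degree of $x_g$.
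- For each constraint $e$ it has integers $c_e$ and $\sigma_e$.

Let $\deg b$ be the sum of $c_\gamma$ over all types $\gamma$. For $e=(g,g',l)$ put

$$\ell_e(b):=(Tc_g+\eta_{g,l}-\eta_{g,0})+(Tc_{g'}-\eta_{g',l}+\eta_{g',0})+\beta c_e .$$

The array $y$ has $k$ columns. It has one row $\gamma$ for each type, three rows $(g,0),(g,1),(g,2)$ for each cell, and two rows $(e,+),(e,-)$ for each constraint. For all cells $g$, all $l\in\{0,1,2\}$ and all constraints $e$ we require

$$x_g\in X, \tag{3}$$

$$\hat\psi_{g,l}(x_g)+y_{(g,l),1}\le\eta_{g,l}\le Tc_g, \tag{4}$$

$$\beta\,y_{(e,+),1}\le\sigma_e\le\ell_e(b)-\beta\,y_{(e,-),1}, \tag{5}$$

$$c_g\ge y_{g,1}+y_{g,2}+\sum_{l=0}^2y_{(g,l),1},\qquad c_e\ge y_{e,1}+y_{e,2}+y_{(e,+),1}+y_{(e,-),1}, \tag{6}$$

$$\deg b\ge|y|. \tag{7}$$

In version (II), the left half of (4) stands for $\nu-1$ linear inequalities.

**Lemma 4.1** *The system (3)–(7) is admissible, and $Y_1$ can be listed in time polynomial in $\kappa$ and $N$.*

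**Proof.** The system has the form $Ub\ge Vy$ with $V\ge0$. From $Ub$ we recover, by integer linear operations, first the $c_\gamma$ from (6), then the $x_g$ from (3), the $\eta_{g,l}$ from the right half of (4), and the $\sigma_e$ from the left half of (5).

Let $(b,y)\in Y$. For each type $\gamma$ we create $c_\gamma$ summands. A summand of type $\gamma$ has $c_\gamma=1$ and $c_{\gamma'}=0$ for all other types $\gamma'$. We distribute the remaining components in four steps.

First, we give each summand at most one unit of $y$. No entry of $y$ occurs in two of the inequalities (6). So the units of the entries that occur in (6) can be given to distinct summands of the corresponding types. By (7) there are enough summands left for all other units. Now each summand satisfies (6) and (7).

Second, we distribute $x_g$ among the summands of type $g$ according to (2). The other summands get $x_g=0$.

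Third, consider the interval that (4) allows for $\eta_{g,l}$. For a summand of type $g$ it is non-empty, because $\psi_{g,l}\le T-1$. For any other summand it is $\{0\}$. By (2), these intervals add up to the interval allowed for $(b,y)$. So we can split $\eta_{g,l}$.

Fourth, consider the interval that (5) allows for $\sigma_e$. A summand of type $e$ has $\ell_e=\beta$ and at most one unit of $y$, so its interval is $[0,\beta]$, $\{\beta\}$ or $\{0\}$. For any other summand the interval is $[0,\ell_e]$, where $0\le\ell_e\le2T$ because all its $\eta$-components lie in $[0,T]$. By linearity, these intervals add up to the interval allowed for $(b,y)$. So we can split $\sigma_e$.

This writes $(b,y)$ as a sum of elements of $Y_1$. If $\deg b=0$, the inequalities force $(b,y)=0$.

Finally, we count. An element of $Y_1$ has one of $k$ types and one of at most $rk+1$ arrays $y$. For type $e$ there are at most $\beta+1$ choices of $b$. For type $g$ at most four of the numbers $\ell_e$ are non-zero, so there are at most $\nu(T+1)^3(2T+1)^4$ choices of $b$. □

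**Lemma 4.2** *A blocked vector exists if and only if the tiling instance has a solution.*

**Proof.** Let $(b,0)\in Y$ and $\deg b=k$. Then $(b,\mathbf 1_j)$ satisfies (7) for every row $j$. We say that row $j$ *fails* if $(b,\mathbf 1_j)\notin Y$, and we go through the three kinds of rows.

Row $\gamma$ fails if and only if $c_\gamma\le1$. There are $k$ types and the $c_\gamma$ sum to $k$. So all these rows fail if and only if all $c_\gamma$ equal $1$. Assume this, and write $x_g=\varepsilon_{i_g}$.

Row $(g,l)$ now fails if and only if $\eta_{g,l}=\psi_{g,l}(i_g)$. Assume this for all $g$ and $l$. Then for $e=(g,g',l)$ we have

$$\ell_e(b)=2\beta-2+\tau_g^{(l)}(i_g)-\tau_{g'}^{(l)}(i_{g'}).$$

The rows $(e,+)$ and $(e,-)$ both fail if and only if $\sigma_e\le\beta-1$ and $\ell_e(b)-\sigma_e\le\beta-1$. This implies $\ell_e(b)\le2\beta-2$, which is the constraint $e$. Thus a blocked vector yields the solution $\tau_g=\tau_g(i_g)$.

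Conversely, given a solution, choose $c_\gamma$, $x_g$ and $\eta_{g,l}$ as above and put $\sigma_e=\beta-1$. Since $\beta\le\ell_e(b)\le2\beta-2$, we have $(b,0)\in Y$ and every row fails. □

**Theorem 4.3** *Consider the problem of computing $H_n^+=H(\Lambda)$ from $A\in\mathbb Z^{d\times n}$ and $H_{n-1}^+$, where $\Lambda=\ker_{\mathbb Z}(A)$ has rank $s$. Let $L$ be the combined size of $A$, $H^+_{n-1}$ and $H_n^+$, and let $f$ be any computable function. Unless FPT = W[1],*

1. *no algorithm solves this problem in time $f(d)L^{O(1)}$, and*
2. *no algorithm solves this problem in time $f(s)L^{O(1)}$.*

*This holds even if all numbers are written in unary and $\pi_{n-1}$ is injective on $\Lambda$, so that the step intersects a pointed cone with one halfspace.*

**Proof.** Given a tiling instance, apply Section 3 to the system (3)–(7). Both $k$ and $r$ are $O(\kappa^2)$, so the number $k^r$ of maps $\varphi$ depends only on $\kappa$. The system has $(\kappa N)^{O(1)}$ inequalities, with coefficients bounded by $(\kappa N)^{O(1)}$. By Lemmas 2.1, 3.2 and 4.1 we can therefore write down $A$, $F$ and $H_{n-1}^+$, in unary, in time $f_0(\kappa)N^{O(1)}$ for a computable function $f_0$. By Lemmas 3.3 and 4.2, the instance has no solution if and only if $H_n^+=F$.

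In version (I), the inequalities (3) do not involve $y$. They contribute the same forms for every $\varphi$, namely the entries of the vectors $x_g$, and these forms are linearly independent. There are only $O(\kappa^2)$ other inequalities. Hence $d=n-s=O(\kappa^2k^r)$.

In version (II) we have $D=O(\kappa^2)$, and hence $s\le D+rk=O(\kappa^4)$.

So $d$ is bounded by a computable function of $\kappa$ in version (I), and $s$ is in version (II). Run the supposed algorithm on the corresponding version for the time that it may take if the output is $F$. This decides the tiling instance in time $f_1(\kappa)N^{O(1)}$ with $f_1$ computable. □

Note that for fixed $s$ the whole set $H(\Lambda)$ can be computed in time $L^{O(s)}$. Given $G\subseteq H(\Lambda)$, the hyperplanes $z_i=g_i-\frac12$ with $g\in G$ cut the cone into $L^{O(s)}$ cells. In the cells that lie above no element of $G$, Lenstra's algorithm [12] finds a non-zero lattice point with least $|z|$, if there is one. The least of these points is a new irreducible element. Theorem 4.3 shows that the exponent cannot be made independent of $s$, in contrast to integer programming itself.

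## 5 Applications

### 5.1 Selecting the Next Variable

**Problem.** Hemmecke [6, Section 3] asks how to choose the variable that is lifted next. Is there a choice for which project-and-lift runs in polynomial total time?

**Solution.** By Theorem 2.6, no efficiently computable rule achieves this unless P = NP.

Moreover, unless NP = coNP, there are for every polynomial bound lattices for which no order meets the bound at all. Otherwise we could guess a good order for $\Lambda_M$, run the algorithm for polynomially many steps, and accept if it returns $E$. This would put unsatisfiability in NP.

Finally, one might try to avoid the sets $H_j^-$ by a better lifting procedure. By Theorem 4.3, no such procedure is polynomial in the sizes of $A$, $H_{j-1}^+$ and $H_j^+$, unless FPT = W[1].

### 5.2 Normal Polytopes

**Problem.** Given a lattice polytope $P$ by its vertices and by inequalities, decide whether $P$ is normal, that is, whether for all $c$ every lattice point of $cP$ is a sum of $c$ lattice points of $P$.

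**Solution.** This is coNP-hard. Let $P$ be the convex hull of the set $E$ from Section 2, taken with respect to the lattice $\Lambda_M$. It is described by $Az=0$, $z\ge0$ and $|x|=1$, and its only lattice points are its $16p$ vertices. By Lemma 2.3 the decomposition property holds for all $c\ne q$, so $P$ is even very ample in the sense of [10]. It holds for $c=q$ if and only if there is no exact cover.

### 5.3 Total Dual Integrality

**Problem.** Given integer vectors $h_1,\ldots,h_t$ and generators of the cone $\{y:h_i^\intercal y\le0,\ i=1,\ldots,t\}$, decide whether this system of inequalities is totally dual integral.

**Solution.** Without the generators this is coNP-complete by [13]. It stays coNP-hard when they are supplied. The system is totally dual integral exactly when the $h_i$ generate all lattice points of the cone they span. Let the $h_i$ be the elements of $E$, written in a basis of $\Lambda_M$. By Theorem 2.4, the solution cone is generated by the negatives of the $n$ coordinate forms, and the system is totally dual integral if and only if there is no exact cover.

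## 6 Open Questions

Our cones are far from simplicial, and the number of their equations is unbounded. We do not know whether polynomial total time is possible for simplicial cones, or for a single equation. The construction in Section 3 uses at least $k^r$ variables, so it does not show whether a single lifting step is hard under the weaker assumption P $\ne$ NP. Finally, the extreme rays are easy to find in all our instances, so the results say nothing about the complexity of computing $R(\Lambda)$.

## References

[1] A. Barvinok and K. Woods. Short rational generating functions for lattice point problems. *J. Amer. Math. Soc.* 16 (2003), 957–979.

[2] M. Beck, J. Delgado, J. Gubeladze and M. Michałek. Very ample and Koszul segmental fibrations. arXiv:1307.7422.

[3] W. Bruns and B. Ichim. Normaliz: algorithms for affine monoids and rational cones. arXiv:0910.2845.

[4] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk and S. Saurabh. *Parameterized Algorithms.* Springer, 2015.

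[5] A. Durand, M. Hermann and L. Juban. On the complexity of recognizing the Hilbert basis of a linear Diophantine system. *Theoret. Comput. Sci.* 270 (2002), 625–642. Conference version in *Proc. MFCS 1999*.

[6] R. Hemmecke. On the computation of Hilbert bases and extreme rays of cones. arXiv:math/0203105.

[7] M. Henk and R. Weismantel. On Hilbert bases of polyhedral cones. ZIB Preprint SC 96-12, 1996.

[8] M. Hermann, L. Juban and P. G. Kolaitis. On the complexity of counting the Hilbert basis of a linear Diophantine system. *Proc. LPAR 1999*, LNAI 1705, 13–32.

[9] L. Khachiyan, E. Boros, K. Borys, K. Elbassioni and V. Gurvich. Generating all vertices of a polyhedron is hard. *Discrete Comput. Geom.* 39 (2008), 174–190.

[10] M. Lasoń and M. Michałek. Non-normal very ample polytopes – constructions and examples. arXiv:1406.4070.

[11] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63 (2001), 512–530.

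[12] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Math. Oper. Res.* 8 (1983), 538–548.

[13] J. Pap. Recognizing conic TDI systems is hard. *Math. Program.* 128 (2011), 43–48.

[14] L. Pottier. The Euclidean algorithm in dimension $n$. *Proc. ISSAC 1996*, 40–42.

[15] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.

[16] A. Sebő. Hilbert bases, Carathéodory's theorem and combinatorial optimization. *Proc. IPCO 1990*, 431–455.

[17] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47 (1986), 85–93.
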